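# Dynamic Resource Allocation with Uncertain Rates: The Exact Limits of Constant Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the resource allocation problem with restock of Vera, Arlotto, Gurvich, and Levin, who proved that a resolving algorithm has constant regret when restock is slow and its inputs are accurate enough. We replace these sufficient conditions with necessary and sufficient ones. Demand and restock rates may change in every period, as a function of the history, within a compact convex set $U$. For generic rewards, we prove that (i) regret can be bounded uniformly in the horizon $T$ and the initial inventory if and only if $U$ satisfies two conditions on the packing linear program, in which case a threshold rule attains such a bound. (ii) Otherwise, the minimax regret is at least of order $T^{1/4}$, an order that does occur, and it is linear on every neighborhood of $U$. (iii) As an ambiguity set is dilated, the minimax regret passes from bounded to linear at a single radius, and we bound it throughout this transition. We also determine exactly which errors in the rewards are harmless.

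**Keywords:** online packing • regret • ambiguity set • restock • phase transition

## 1. Introduction

A controller receives one request in each of $T$ periods and must accept or reject it at once. An accepted request earns a reward and consumes inventory, which is replenished by random restock. Regret is the expected gap between the controller's reward and the value of a linear program (LP) that knows total demand and total restock.

Vera et al. [17, theorem 1] prove that a resolving algorithm, BudgetRatio, has regret bounded independently of $T$ and the initial inventory. They require restock to be slow, and they allow errors in the arrival probabilities and rewards up to stated tolerances. They close by asking whether the conditions on restock and on misspecification can be sharpened.

We answer both questions in a more demanding model. The controller knows only that the vector of demand and restock rates lies, in each period, in an *ambiguity set* $U$. The past then need not predict the future, so errors cannot be learned away. We characterize the sets $U$ for which some policy has constant regret.

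### 1.1. Methodology: Forced Decisions

Fix the inventory per remaining period. A rate vector *forces acceptance* of a type if the packing LP serves all of its demand. It *forces rejection* if the LP serves none.

There are two evident obstacles to constant regret. One vector in $U$ may force acceptance of a type while another forces rejection. Alternatively, the types whose acceptance is forced, possibly by different vectors, may together consume an empty resource at least as fast as it is restocked. We prove that there are no other obstacles. In their absence, it suffices to accept a request only when its acceptance is nearly forced.

### 1.2. Implications

**1.2.1. Restock Need Not Be Slow.** With known rates, regret is bounded except on a subset of finitely many hyperplanes, where it is of order $\sqrt T$.

**1.2.2. Robustness Has a Sharp Threshold.** Persistent and adversarial forecast errors cost only a constant up to a critical radius $r^*$. Beyond that radius, every policy has linear regret.

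**1.2.3. Fixed Rates Need No Forecast.** If the rates are constant but unknown, one policy has bounded regret wherever this is possible with known rates. The corresponding bound in [17, corollary 2] is $O(\log T)$ under slow restock.

## 2. Model and Overview of Results

There are $d$ resources and $n$ request types. Type $j$ earns $v_j>0$ and consumes the column $A_j$ of a matrix $A\in\mathbb Z_+^{d\times n}$. Put $\bar a=\max\{1,\max_{i,j}A_{ij}\}$. The resources in a set $\mathcal R_+\subseteq[d]$ are restocked, and the others are not.

In period $t$, a vector $\zeta^t\in\{0,1\}^d$ supported on $\mathcal R_+$ is added to inventory. A request of type $J^t$ then arrives and may be accepted if inventory suffices. We write $I^t\in\mathbb Z_+^d$ for the inventory at the end of period $t$, and $\tau_t=T-t+1$.

We work in $\mathbb R^{d+n}$, with Euclidean norm $|\cdot|$ and unit vectors $e_i$ for resources and $f_j$ for types. Resource vectors are padded with zeros. The arrival in period $t$ is $\xi^t=\zeta^t+f_{J^t}$, and $\mathcal F_t=\sigma(\xi^1,\dots,\xi^t)$. The set of rate vectors is

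$$\Theta=\Big\{\theta=(\varrho,p):\ p>0,\ \sum_jp_j=1,\ \varrho_i\in(0,1)\text{ for }i\in\mathcal R_+,\ \varrho_i=0\text{ otherwise}\Big\}.$$

Let $H$ be the linear space parallel to the affine hull of $\Theta$. An *ambiguity set* is a nonempty compact convex set $U\subset\Theta$, and $U^\varepsilon=U+\{w\in H:|w|\le\varepsilon\}$. The class $\mathcal P(U)$ consists of all arrival laws with

$$\theta^t:=\mathbb E[\xi^t\mid\mathcal F_{t-1}]\in U\quad\text{for all }t.$$

For $q=(R,D)\ge0$, the packing LP is

$$\varphi(q)=\max\{v\cdot y:\ Ay+s=R,\ y+u=D,\ x=(y,u,s)\ge0\}.$$

We abbreviate its equality constraints as $\bar Ax=q$. As in [17], we take $v$ to be *generic*, meaning that the optimal solution $x(q)=(y(q),u(q),s(q))$ is unique for every $q\ge0$. This holds outside finitely many hyperplanes, since the feasible polytopes have only finitely many edge directions. Remark 1 treats ties.

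Put $q^t=I^{t-1}+\sum_{s=t}^T\xi^s$. The *regret* of a policy is $\mathbb E[\varphi(q^1)]$ minus its expected reward, which is the criterion of [17]. Policies may randomize and may depend on the horizon, $I^0$, and $U$. The *minimax regret* is

$$\mathfrak R(T,U)=\max_{\text{horizons}\,\le T}\ \sup_{I^0}\ \inf_{\text{policies}}\ \sup_{\mathcal P(U)}\ \text{regret}.$$

The positive constants $c$ and $C$ may change from line to line. They never depend on $T$, $I^0$, or the law in $\mathcal P(U)$.

### 2.1. The Robust BudgetRatio Algorithm

For $b\in\mathbb R_+^d$ and $\delta\ge0$, define

$$\mathcal K^\delta(b)=\{j:\ u_j(b+\theta)\le\delta\text{ for some }\theta\in U\}.$$

**Algorithm 1 (Robust BudgetRatio).** The inputs are $U$, $v$, and $\delta>0$. In period $t$, set $b^t=I^{t-1}/\tau_t$. Accept the request if $J^t\in\mathcal K^\delta(b^t)$ and inventory suffices. Otherwise, reject it.

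When $U$ is a point, this is BudgetRatio with thresholds $p_j-\delta$, up to the timing convention. A request that a policy intends to accept but cannot is called *blocked*.

### 2.2. Admissible Sets and Conflicts

**Definition 1 (Admissibility).** The set $U$ is *admissible* if the following hold for all $b\ge0$ and all $\theta=(\varrho,p)\in U$:

- **(S)** $y_j(b+\theta)>0$ for every $j\in\mathcal K^0(b)$.
- **(R)** $\sum_{j\in\mathcal K^0(b)}A_{ij}p_j<\varrho_i$ for every $i\in\mathcal R_+$ with $b_i=0$.

A vector $\theta\in\Theta$ is *critical* if $\{\theta\}$ is not admissible.

**Definition 2 (Conflict).** A *conflict* in $U$ consists of $b\ge0$, a vector $\theta^0\in U$, a set $\mathcal A$ of LP variables, and *witnesses* $\theta^k\in U$ with $x_k(b+\theta^k)=0$ for $k\in\mathcal A$. It must have one of two forms:

- (a) $\mathcal A=\{y_j,u_j\}$ for some $j$. We then set $\mu=p^0_j$.
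- (b) $\mathcal A=\{u_j:j\in\mathcal K\}$, and $\mu:=\sum_{j\in\mathcal K}A_{ij}p^0_j-\varrho^0_i\ge0$ for some $i\in\mathcal R_+$ with $b_i=0$.

The conflict is *regular* if $\mu>0$, or if there is $\beta\in(0,1]$ such that $\theta^k+\beta(\theta^k-\theta^0)\in U$ for all $k\in\mathcal A$.

A set is inadmissible exactly when it has a conflict. Without restock, all conflicts are regular. So is any conflict whose witnesses all equal $\theta^0$, or all lie in the interior of $U$ relative to $\Theta$.

**Example 1.** Type 1 uses resources 1 and 2, type 2 uses resource 1, and type 3 uses resource 2. Their rewards are $2$, $1$, and $4$. A further type consumes nothing and takes the remaining probability. The LP serves types greedily in the order $3,1,2$.

Only resource 1 is restocked. Let $U$ be given by $\varrho_1=0.38$, $p_1=p_2=0.2$, and $|p_3-0.3|\le r$, with $r<0.1$. Condition (S) holds, and no point of $U$ is critical. At $b_1=0$, acceptance of type 1 is forced when $b_2-p_3\ge0.2$, and acceptance of type 2 is forced when $b_2-p_3\le0.18$. Hence $U$ is admissible if and only if $r<0.01$. Condition (R) therefore cannot be checked one rate vector at a time.

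### 2.3. Main Results

Call a basis $\mathcal B$ of $\bar A$ *relevant* if it is dual feasible for $v$ and $\mathcal B^{-1}(b+\theta)\ge0$ for some $b\ge0$ and $\theta\in U$. Let $\mathcal C(U)$ be the polyhedral cone of vectors $\tilde v\in\mathbb R_+^n$ for which every relevant basis is dual feasible.

**Theorem 1 (Constant Regret and Its Exact Limits).** *Let $v$ be generic and let $U$ be an ambiguity set.*

(i) *Constant regret: If $U$ is admissible, then for every sufficiently small $\delta>0$, the regret of Algorithm 1 is bounded uniformly over $T$, $I^0$, and $\mathcal P(U)$.*

(ii) *Necessity: If $U$ is not admissible, then $\mathfrak R(T,U)\ge cT^{1/4}$ for large $T$, and the exponent cannot be increased in general. Moreover, for each $\varepsilon>0$ with $U^\varepsilon\subset\Theta$, the minimax regret $\mathfrak R(T,U^\varepsilon)$ is of order $T$.*

(iii) *Robustness with respect to rewards: In the setting of (i), the algorithm computed from $v$ has uniformly bounded regret under true rewards $\tilde v\ge0$ if and only if $\tilde v\in\mathcal C(U)$. If $\tilde v\notin\mathcal C(U)$, no single policy has worst-case regret $o(\sqrt T)$ under both $v$ and $\tilde v$.*

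(iv) *Bid-price equivalence: If $\delta<p_j$ throughout $U$, then $j\in\mathcal K^\delta(b)$ if and only if $v_j>A_j\cdot\lambda$ for some $\theta\in U$ and some optimal vector $\lambda$ of resource prices at the right-hand side $b+\theta-\delta f_j$.*

The lower bounds use only independent arrivals whose rate changes at most once.

**Theorem 2 (The Critical Radius).** *Let $\theta^\circ$ be noncritical, let $V$ be a compact convex neighborhood of $0$ in $H$, and put $U_r=\theta^\circ+rV$. Suppose that $U_{\bar r}\subset\Theta$ is not admissible. There is $r^*\in(0,\bar r]$ such that $U_r$ is admissible exactly when $r<r^*$. For all $T$ and $r\le\bar r$,*

$$\mathfrak R(T,U_r)\le Cg(T,r),\qquad g(T,r)=\begin{cases}\min\{\sqrt T,\ 1/(r^*-r)\},&r<r^*,\\ \sqrt T+(r-r^*)T,&r\ge r^*.\end{cases}$$

*If $U_{r^*}$ has a regular conflict, there are $T_0$ and $r_0<r^*$ such that $\mathfrak R(T,U_r)\ge cg(T,r)$ for all $T\ge T_0$ and $r\in[r_0,\bar r]$. The constants do not depend on $r$.*

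In [17], a *centroid* is a set $\mathcal K$ such that the LP with budget $r_{\mathcal K}=\sum_{j\in\mathcal K}A_jp_j$ and demand $p$ serves all of $\mathcal K$ and nothing else. *Slow restock* means that $\varrho_i<(r_{\mathcal K})_i$ whenever $\mathcal K$ is a centroid and $(r_{\mathcal K})_i>0$.

**Corollary 1 (Known Rates).** *The minimax regret $\mathfrak R(T,\{\theta\})$ is bounded if $\theta$ is noncritical, and is of order $\sqrt T$ otherwise. If $\theta$ is critical, then $\varrho_i=(r_{\mathcal K})_i$ for some $i\in\mathcal R_+$ and some centroid $\mathcal K$. In particular, slow restock implies noncriticality.*

**Corollary 2 (Unknown Rates).** *There is a policy that does not use $\theta$ and whose regret is bounded, uniformly over $T$, $I^0$, and $\mathcal P(\{\theta\})$, for each noncritical $\theta$.*

**Corollary 3 (A Single Resource).** *Let $d=1$, $A=(1,\dots,1)$, and $v_1>\dots>v_n$. Put $\mathcal I_j=\{p_1+\dots+p_j-\varrho:\theta\in U\}$. Then $U$ is admissible if and only if the sets $\{0\},\mathcal I_1\cap\mathbb R_+,\dots,\mathcal I_n\cap\mathbb R_+$ are pairwise disjoint. Otherwise, $U$ has a regular conflict.*

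**Remark 1 (Ties).** Given $\tilde v\ge0$, choose generic vectors that converge to $\tilde v$ and share the same dual feasible bases. These bases are dual feasible for $\tilde v$, so items (i) and (iii) give bounded regret whenever $U$ is admissible for this tie-breaking. Necessity is claimed only for generic rewards.

**Remark 2 (An Example Revisited).** Appendix A of [17] considers one resource with rewards $(200,100,0)$, $p=(0.4,0.2,0.4)$, and $\varrho=0.41$. From computations with $T\le2000$, the authors infer regret of order $\sqrt T$ and suggest that constant regret fails throughout $[0.4,0.6]$. Corollary 3 and Remark 1 show that regret is in fact bounded for every $\varrho\in(0.4,0.6)$.

### 2.4. Related Work

**2.4.1. Constant Regret.** Without restock, constant regret under degeneracy is due to Arlotto and Gurvich [2], Bumpensanti and Wang [6], and Vera and Banerjee [18]. We use the compensated coupling of [18]. Li et al. [14] treat unknown stationary demand, so Corollary 2 is new only with restock.

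Banerjee and Freund [4] give sufficient conditions for general arrival processes. Li and Zhang [15] cover several nonstationary models, using forecasts that exceed each fixed error level in a bounded expected number of periods. No such forecast need exist in our model. The slack in arguments such as those of [17, 18] absorbs small persistent errors. Our contribution is to determine exactly which errors can be absorbed by any policy.

**2.4.2. Ambiguous Demand.** Balseiro et al. [3] prove that, in the worst case over instances, regret is linear in the total deviation from stationarity. Lan et al. [13] and Golrezaei et al. [9] optimize worst-case guarantees when total demand lies in a given set. We are not aware of an earlier characterization of the ambiguity sets that permit constant regret.

**2.4.3. Restock.** Ao et al. [1] use safety buffers for a replenished resource. Chen et al. [7] obtain $O(\log T)$ regret for unknown nondegenerate finite-support distributions and an $\Omega(\sqrt T)$ bound for a degenerate instance. Both allow signed consumption, which we do not, and use a benchmark that respects the timing of restock. Kumar and Kleinberg [12] steer inventory away from zero to obtain constant regret under nondegeneracy. Regret inversely proportional to a distance from degeneracy appears in dynamic matching (Kerimov et al. [11]).

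**2.4.4. Techniques.** Our drift bound is of the type developed by Hajek [10]. Lower bounds that compare two continuations of one history are standard; see, for example, [2]. Section 6 combines Blackwell's approachability argument [5] with the tracking of a fluid trajectory, a familiar device in queueing control (Maglaras [16]).

## 3. Overview of Our Approach

### 3.1. Offline Representation

All lemmas are proved in Appendix B.

**Lemma 1.** *There is $L\ge1$, depending only on $(A,v)$, such that the following hold for $q=(R,D)\ge0$.*

(a) *The map $x(\cdot)$ is positively homogeneous and $L$-Lipschitz.*

(b) *If $0\le z\le x(q)$, then $x(q-\bar Az)=x(q)-z$.*

(c) *For $0\le a\le D_j$, we have $u_j(q)\le a$ if and only if $u_j(q-af_j)=0$.*

(d) *If $x'=(y',u',s')\ge0$ and $\bar Ax'=q$, then $|x'-x(q)|\le L(\varphi(q)-v\cdot y')$.*

Identify the acceptance of type $j$ with the variable $y_j$, and its rejection with $u_j$. Action $k$ in period $t$ gives $q^{t+1}=q^t-\bar A_k$. Because $\varphi(q^{T+1})=0$, regret is the expected sum of the losses

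$$\varphi(q^t)-(\text{reward in period }t)-\varphi(q^{t+1}).$$

Each loss is at most $C$, and it vanishes if $x_k(q^t)\ge1$ by Lemma 1(b). Writing $k_t$ for the intended action, we obtain

$$\text{regret}\le C\sum_{t=1}^T\Big(\mathbb P[x_{k_t}(q^t)<1]+\mathbb P[\text{blocking at }t]\Big).\tag{1}$$

**Lemma 2.** *Let $\eta\in(0,1]$, and consider a deterministic policy. On the event that $x_{k_t}(b^t+\theta)\ge\eta$ for all $\theta\in U$,*

$$\mathbb P[x_{k_t}(q^t)<1\mid\mathcal F_t]\le Ce^{-c\eta^2\tau_t},$$

*with $c$ and $C$ independent of $\eta$.*

Condition (S) will control the first term in (1), and condition (R) the second.

### 3.2. The One-Dimensional Case

With one resource, (S) asks for a gap between consecutive intervals $\mathcal I_j$, in which an acceptance threshold can be placed. Condition (R) asks that zero inventory lie in none of the intervals.

**Proof of Corollary 3.** The LP is solved greedily. For $j\ge2$, some $\theta\in U$ forces rejection of $j$ exactly when $b\le\max\mathcal I_{j-1}$. Some $\theta\in U$ forces acceptance exactly when $b\ge\min\mathcal I_j$. Type 1 cannot violate (S). Both endpoints of $\mathcal I_j$ increase with $j$, so (S) is equivalent to pairwise disjointness of the sets $\mathcal I_j\cap\mathbb R_+$.

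Without restock, (R) is vacuous and no interval contains $0$. With restock, $\mathcal K^0(0)=[l]$, where $l$ is the largest index with $\min\mathcal I_l\le0$, or $l=0$ if there is none. Thus (R) says that $l=0$ or $\max\mathcal I_l<0$, which means that no interval contains $0$.

A failure of (S) is a regular conflict. If $0\in\mathcal I_j$, then $U$ contains a critical point, which gives a regular conflict as well. □

## 4. Analysis of Robust BudgetRatio's Dynamics

The first lemma converts admissibility into uniform margins.

**Lemma 3.** (a) *If $U$ is admissible, then so is $U^\varepsilon$ for small $\varepsilon>0$.*

(b) *There is $c_0\in(0,1/(4\bar a)]$, depending only on $A$, with the following property. If $U^\varepsilon\subset\Theta$ is admissible, $\varepsilon\le1$, and $0<\delta\le c_0\varepsilon$, then for all $b\ge0$ and $\theta\in U$,*

$$y_j(b+\theta)\ge\delta\quad\text{for }j\in\mathcal K^\delta(b),\tag{2}$$

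$$\sum_{j\in\mathcal K^\delta(b)}A_{ij}p_j\le\varrho_i-\delta\quad\text{for }i\in\mathcal R_+\text{ with }b_i\le\delta.\tag{3}$$

**Lemma 4.** *Fix a deterministic policy, a resource $i$, a number $\delta\in(0,1]$, numbers $h_t\ge0$, and events $G_t\in\mathcal F_{t-1}$. Suppose that $\mathbb E[I_i^t-I_i^{t-1}\mid\mathcal F_{t-1}]\ge\delta$ on $G_t\cap\{I_i^{t-1}\le h_t\}$. With $\gamma=\delta/(2\bar a^2)$,*

$$\sum_{t=1}^T\mathbb P[I_i^{t-1}<\bar a]\le\frac4{\gamma\delta}\Big(1+\sum_{t=1}^T\big(2e^{-\gamma h_t}+\mathbb P[G_t^c]\big)\Big).$$

**Proof of Theorem 1(i).** Take $\delta$ as in Lemma 3. The intended action satisfies $x_{k_t}(b^t+\theta)\ge\delta$ for all $\theta\in U$. For acceptances this is (2), and for rejections it follows from the definition of $\mathcal K^\delta$. By Lemma 2, the first terms in (1) have a bounded sum.

If $i\notin\mathcal R_+$ and $j\in\mathcal K^\delta(b^t)$, then $b_i^t\ge A_{ij}y_j(b^t+\theta)\ge A_{ij}\delta$. Such a resource cannot cause blocking while $\tau_t\ge1/\delta$.

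If $i\in\mathcal R_+$, then (3) verifies the hypothesis of Lemma 4 with $h_t=\delta\tau_t$ and $G_t$ the sure event. The second terms in (1) therefore also have a bounded sum. □

**Proof of Corollary 2.** Let $\hat\theta^t$ be the average of $\xi^1,\dots,\xi^{t-1}$, with $\hat\theta^1\in\Theta$ arbitrary. Put $\delta_t=\min\{t,\tau_t\}^{-1/3}$. The policy intends to accept type $j$ when $u_j(b^t+\hat\theta^t)\le\delta_t$.

Take $\delta$ from Lemma 3 for $U=\{\theta\}$, and let

$$G_t=\{2\delta_t\le\delta,\ |\hat\theta^t-\theta|\le\delta_t/(2L)\}.$$

The first requirement fails in a bounded number of periods. By Azuma's inequality, the second fails with probability at most $Ce^{-ct^{1/3}}$.

On $G_t$, the types intended for acceptance lie in $\mathcal K^\delta(b^t)$, and all other types have $u_j(b^t+\theta)>\delta_t/2$. Apply Lemma 2 with $\eta=\delta_t/2$, noting that $\delta_t^2\tau_t\ge\tau_t^{1/3}$. Bound blocking as in the preceding proof, now using these events $G_t$ in Lemma 4. Both sums in (1) are bounded. □

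## 5. Conflicts and Lower Bounds

For each $\theta\in\Theta$, fix a distribution of $\xi$ with mean $\theta$ and with covariance nonsingular on $H$. Independent requests and restocks qualify. If $\sum_i\varrho_i<1$, so does restocking at most one unit per period, as in [17], independently of the request. Arrivals *at rate $\theta$* are independent draws from this distribution.

**Lemma 5.** *Fix $\theta\in\Theta$ and $C_0,\eta>0$. There is $c>0$ such that the following holds for large $T$, all integers $N\in[T/2,T]$, and all $w\in H$ with $|w|\le C_0\sqrt T$. The sum of $N$ arrivals at rate $\theta$ is within $\eta\sqrt T$ of $N\theta+w$ with probability at least $c$.*

**Proposition 1.** *Suppose that $U$ has a conflict.*

(a) *For large $T$, $\mathfrak R(T,U)\ge cT^{1/4}$. If the conflict is regular, then $\mathfrak R(T,U)\ge c\sqrt T$.*

(b) *If $\varepsilon\le1$ and $U^\varepsilon\subset\Theta$, then $\mathfrak R(T,U^\varepsilon)\ge c\varepsilon^2T-C\sqrt T$. If the conflict is regular, $\varepsilon^2$ may be replaced by $\varepsilon$. The constants do not depend on $\varepsilon$.*

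**Proof.** We build one scenario for each $k\in\mathcal A$. All scenarios share an initial inventory, with $I_i^0=0$ whenever $b_i=0$. They also share a first phase of $m\le T/2$ periods at rate $\theta^0$. Scenario $k$ then continues at a rate $\hat\theta^k$.

Fix a policy, and let $N_k$ count its actions $k$ in the first phase. The joint law of these counts and the first-phase arrivals is the same in all scenarios. Apply Lemma 1(d) to the policy's total acceptances, rejections, and final inventory. This gives

$$\text{regret in scenario }k\ \ge\ L^{-1}\,\mathbb E_k\big[(N_k-x_k(q^1))^+\big].\tag{4}$$

For a conflict of form (a), let $S$ be the number of type-$j$ arrivals in the first phase. For form (b), let $S$ be the first-phase demand of the types in $\mathcal K$ for resource $i$, minus the first-phase restock of $i$. In both cases, feasibility gives

$$\bar a\sum_{k\in\mathcal A}N_k\ge S.\tag{5}$$

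The variable $S$ is a sum of $m$ independent, identically distributed, bounded terms with mean $\mu$. In form (b), their variance is positive.

*Item (a).* Let $\Xi_1$ be the sum of the first-phase arrivals. For a large constant $C_1$, the event

$$\mathcal E=\{S\ge(\mu m+\sqrt m)/2,\ |\Xi_1-m\theta^0|\le C_1\sqrt m\}$$

has probability bounded away from zero for large $m$. This follows from Chebyshev's inequality and, if $\mu=0$, the central limit theorem. Put $h=(\mu m+\sqrt m)/(2\bar a|\mathcal A|)$. By (5), some $k$ satisfies $\mathbb P[\mathcal E,\,N_k\ge h]\ge c$. Fix this $k$.

In each case below, we choose a target $\Xi^*$ such that, on $\mathcal E$, the vector $w=\Xi^*-\Xi_1-(T-m)\hat\theta^k$ lies in $H$ and has norm $O(\sqrt T)$. Fix a small $\eta>0$. By Lemma 5, the total of all arrivals is then within $\eta\sqrt T$ of $\Xi^*$ with conditional probability at least $c$. We show that $x_k(q^1)\le h/2$ on that event, so that (4) gives regret at least $ch$.

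*Case 1: $\mu>0$.* Take $m=\lceil\sqrt T\rceil$, $I^0=\lfloor Tb\rfloor$, $\hat\theta^k=\theta^k$, and $\Xi^*=T\theta^k$. Then $h\ge c\sqrt T$. Because $x_k(b+\theta^k)=0$, we have $x_k(q^1)\le L(\eta\sqrt T+\sqrt d)\le h/2$.

*Case 2: $\mu=0$ and the conflict is regular.* Take $m=\lfloor\beta T/(1+\beta)\rfloor$ and $\hat\theta^k=\theta^k+\beta(\theta^k-\theta^0)$. Choose $I^0$ and $\Xi^*$ as in Case 1. Then

$$m\theta^0+(T-m)\hat\theta^k=T\theta^k+O(1),$$

and again $h\ge c\sqrt T$. The argument of Case 1 applies.

*Case 3: $\mu=0$ in general.* Here $k=u_j$ for some $j$. Take $m=\lceil\sqrt T\rceil$, $I^0=\lfloor(T+m)b\rfloor$, $\hat\theta^k=\theta^k$, and $\Xi^*=(T+m)\theta^k-mf_j$. Then $h\ge cT^{1/4}$. The vector $q^1+mf_j$ is within $\eta\sqrt T+\sqrt d$ of $(T+m)(b+\theta^k)$. Hence

$$u_j(q^1+mf_j)\le L(\eta\sqrt T+\sqrt d)\le m,$$

and Lemma 1(c) gives $u_j(q^1)=0$.

*Item (b).* Take $I^0=\lfloor Tb\rfloor$. If $\mu=0$, replace $\theta^0$ by $\theta^0-\varepsilon e_i\in U^\varepsilon$, which makes $\mu=\varepsilon$. Take $m=\lfloor c\varepsilon T\rfloor$ and

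$$\hat\theta^k=\theta^k+\frac m{T-m}(\theta^k-\theta^0).$$

This vector lies in $U^\varepsilon$ if $c$ is small. The expected total of the arrivals in scenario $k$ is $T\theta^k$, so $\mathbb E_k[x_k(q^1)]\le C\sqrt T$. Summing (4) over $k$ and using (5) shows that some scenario has regret at least $c\mu m-C\sqrt T$.

It remains to improve this bound for a regular conflict that originally had $\mu=0$. Use the value of $m$ from Case 2 and add $\beta\varepsilon e_i$ to the rate $\hat\theta^k$ from that case. The expected total is still $T\theta^k+O(1)$, and now $\mu m\ge c\varepsilon T-1$. □

**Proof of Theorem 1(ii).** The lower bounds follow from Proposition 1, and regret is always $O(T)$. Appendix A gives an instance with minimax regret of order $T^{1/4}$. □

**Lemma 6.** *Suppose that a plan of acceptances, if executed regardless of availability, would keep every inventory at least $-h$, where $h\ge0$. If it is executed subject to availability, at most $dh$ requests are blocked.*

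**Proof of Corollary 1.** The noncritical case is Theorem 1(i). Condition (S) always holds for a single point. A critical point therefore has a conflict with all witnesses equal to $\theta$. This conflict is regular, which gives the lower bound.

For the upper bound, put $y=y(I^0/T+\theta)$ and plan to accept each type-$j$ request with probability $y_j/p_j$. The planned expected reward is $Tv\cdot y$, which is at least $\mathbb E[\varphi(q^1)]$ by concavity of $\varphi$. The planned inventory is $I^0+t(\varrho-Ay)\ge0$ plus a martingale with bounded increments. Lemma 6 and Doob's inequality bound the expected number of blocked requests by $C\sqrt T$.

Finally, suppose that (R) fails at $(b,i)$, and put $\mathcal K=\mathcal K^0(b)$. Feasibility gives $(r_{\mathcal K})_i\le\varrho_i$, so equality holds. The solution that serves exactly $\mathcal K$ with budget $r_{\mathcal K}$ has its support contained in that of $x(b+\theta)$. It is optimal by complementary slackness, so $\mathcal K$ is a centroid. □

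## 6. The Regret Near the Critical Radius

The analysis of Section 4 does not give the sharp dependence on the margin. We obtain it with a second policy, which tracks a virtual system whose arrivals lie exactly in $U$.

**Proposition 2.** *If $U^\varepsilon\subset\Theta$ is admissible and $0<\varepsilon\le1$, then $\mathfrak R(T,U)\le C/\varepsilon$, where $C$ depends only on $(A,v)$.*

**Proof.** All constants in this proof depend only on $(A,v)$. Put

$$\delta=c_0\varepsilon,\qquad\kappa=\delta/(2L),\qquad\tau_*=2\bar a/\delta,\qquad m_0=\lceil\delta^{-2}\rceil\ge\tau_*.$$

If $T<4m_0$, treat the horizon as one block. Otherwise, split it into blocks of lengths

$$m_0,\ 2m_0,\ \dots,\ 2^{l-1}m_0,\ \ell_*,\ 2^{l-1}m_0,\ \dots,\ 2m_0,\ m_0,$$

where $l$ is the largest integer with $(3\cdot2^l-2)m_0\le T$. Then $2^lm_0\le\ell_*<2^{l+2}m_0$, so adjacent lengths differ by a factor of at most 8.

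*Step 1: The virtual system.* At the start of each block, set the virtual inventory $\tilde I$ equal to the real inventory, and set a discrepancy $\Delta$ to zero. In period $t$, choose

$$\tilde\theta^t\in\arg\max_{\theta\in U}\ \Delta^{t-1}\cdot\theta,\qquad\Delta^t=\Delta^{t-1}+\xi^t-\tilde\theta^t.$$

The virtual system receives the fractional arrival $\tilde\theta^t$. If $\tau_t\ge\tau_*$, it accepts all mass of the types in $\mathcal K^\delta(\tilde I^{t-1}/\tau_t)$ and rejects the rest. If $\tau_t<\tau_*$, which happens only in the last block, it rejects everything.

Virtual consumption of a resource is at most $\bar a$ per period. For $i\in\mathcal R_+$ and $\tau_t\ge\tau_*$, Equation (3) therefore gives

$$\tilde I_i^t\ge\min\{\tilde I_i^{t-1}+\delta,\ \delta\tau_t/2\}.\tag{6}$$

For $i\notin\mathcal R_+$, Equation (2) and $\delta\tau_t\ge1$ show that $\tilde I_i^{t-1}$ covers one unit of every accepted type. Virtual inventory thus stays nonnegative.

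*Step 2: Fluctuations.* Consider a block of length $\ell$, followed by $\tau'$ periods whose arrivals sum to $\Xi$. Let $\tilde\Xi$ be the point of $\tau'U^\kappa$ nearest to $\Xi$, and define

$$X=1+\max_t|\Delta^t|+|\Xi-\tilde\Xi|,$$

with the maximum taken over the block. We claim that

$$\mathbb E[X^4]\le C\max\{\ell,m_0\}^2.\tag{7}$$

By the choice of $\tilde\theta^t$,

$$|\Delta^t|^2\le|\Delta^{t-1}|^2+2\Delta^{t-1}\cdot(\xi^t-\theta^t)+C.$$

The middle terms are martingale differences. Hence $\mathbb E|\Delta^t|^2\le C\ell$, and the sum of the middle terms over the block has second moment at most $C\ell^2$. Doob's inequality gives $\mathbb E\max_t|\Delta^t|^4\le C\ell^2$.

If $\tau'>0$, let $M$ be the sum of $\xi^t-\theta^t$ over the later periods. Then $M\in H$ and $\Xi-M\in\tau'U$, so

$$|\Xi-\tilde\Xi|\le(|M|-\kappa\tau')^+\le\frac{|M|^2}{4\kappa\tau'}.$$

Azuma's inequality gives $\mathbb E|M|^8\le C\tau'^4$. Thus $\mathbb E|\Xi-\tilde\Xi|^4\le C\kappa^{-4}\le Cm_0^2$, which proves (7).

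*Step 3: Tracking.* Let $\tilde z$ record the virtual mass assigned to each action so far in the block, including the current period. Let $z$ count the planned real actions in the block. Plan to accept a type-$j$ request if $\tilde z_{u_j}=0$ or if, before this request, $z_{y_j}<\tilde z_{y_j}$. Otherwise, plan to reject it. Execute the plan subject to availability.

The support of $z$ is contained in that of $\tilde z$. After a planned acceptance, $z_{y_j}-\tilde z_{y_j}\le X$. After a planned rejection, $z_{u_j}-\tilde z_{u_j}\le X$. Both bounds persist because $\tilde z$ is nondecreasing. The two differences sum to a coordinate of $\Delta$, so $|z-\tilde z|\le CX$ throughout the block.

Planned inventory is therefore within $CX$ of virtual inventory. By Lemma 6, at most $CX$ requests are blocked.

*Step 4: The loss of a block.* Let $\Lambda$ be the sum of the losses of Section 3.1 over the block, and let $q$ be the value of $q^t$ at its start. Define $\tilde q^t$ as the sum of $\tilde I^{t-1}$, the virtual arrivals from $t$ to the end of the block, and $\tilde\Xi$. Its initial value $\tilde q$ satisfies $|q-\tilde q|\le X$.

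By convexity, $\tilde q^t=\tilde I^{t-1}+\tau_t\bar\theta$ for some $\bar\theta\in U^\kappa$. Equation (2), the definition of $\mathcal K^\delta$, and Lemma 1(a) show that every virtual action $k$ used when $\tau_t\ge\tau_*$ satisfies

$$x_k(\tilde q^t)\ge\delta\tau_t/2\ge1.\tag{8}$$

By Lemma 1(b), the virtual system loses nothing in these periods. The real and virtual action totals differ by at most $CX$, and $\varphi$ is Lipschitz. Hence $\Lambda\le CX$, with an additional $C\tau_*$ in the last block. By (7), the first and last blocks contribute at most $C/\delta$ in expectation.

Now consider any other block, and let $X^-$ be the variable $X$ of its predecessor. We claim that $\Lambda=0$ if $X+X^-\le c_1\delta\ell$, for a small constant $c_1$.

Take $z$ and $\tilde z$ at the end of the block, and note that $\tau_t\ge\ell/8$ throughout it. For $k$ in the support of $\tilde z$, use Lemma 1(b) up to the last period in which $k$ is used, and apply (8) there. This gives

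$$x_k(\tilde q)\ge\tilde z_k-1+\delta\ell/16.$$

For small $c_1$, it follows that $z\le x(q)$. In particular, resources outside $\mathcal R_+$ cause no blocking.

For $i\in\mathcal R_+$, Equation (6) shows that the preceding block ends with virtual inventory at least $\delta\ell/8$. Real inventory at that time is at least $\delta\ell/8-CX^-$. By (6) again, planned inventory in the current block stays above $\delta\ell/16-C(X+X^-)\ge0$. Nothing is blocked, and Lemma 1(b) gives $\Lambda=0$.

The claim and (7) yield

$$\mathbb E[\Lambda]\le C\,\frac{\mathbb E[(X+X^-)^4]}{(\delta\ell)^3}\le\frac C{\delta^3\ell}.$$

The reciprocals of the block lengths sum to at most $4/m_0$. The total regret is therefore at most $C/\delta$. □

**Lemma 7.** *For $\theta^\circ\in\Theta$ and $\eta\in[0,1]$, we have $\mathfrak R(T,U)\le\mathfrak R\big(T,(1-\eta)U+\eta\theta^\circ\big)+C\eta T$, where $C$ depends only on $(A,v)$.*

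**Proof of Theorem 2.** Subsets of admissible sets are admissible. Together with Lemma 3(a), this gives the existence of $r^*$.

For $r<r^*$ and a small constant $c$, the set $(U_r)^{c(r^*-r)}$ lies in $U_{(r+r^*)/2}$. Proposition 2 gives $\mathfrak R(T,U_r)\le C/(r^*-r)$. For $T\ge4$, put $r'=r^*(1-T^{-1/2})$, so that $\mathfrak R(T,U_{r'})\le C\sqrt T$. Use monotonicity for $r\le r'$, and Lemma 7 with $\eta=1-r'/r$ for $r>r'$. This yields

$$\mathfrak R(T,U_r)\le C\big(\sqrt T+(r-r^*)^+T\big),$$

which completes the upper bound.

Suppose now that $U_{r^*}$ has a regular conflict. For $r\ge r^*$, Proposition 1 gives the two lower bounds $c\sqrt T$ and $c(r-r^*)T-C\sqrt T$. A suitable convex combination of them is at least a constant times $g(T,r)$.

For $r<r^*$ and all large $T'\le T$, Lemma 7 and Proposition 1(a) give

$$\mathfrak R(T,U_r)\ge\mathfrak R(T',U_r)\ge c\sqrt{T'}-C(r^*-r)T'.$$

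Choose $T'=\min\{T,\lfloor c_2/(r^*-r)^2\rfloor\}$ with $c_2$ small. This choice is large enough when $T\ge T_0$ and $r\ge r_0$, and it gives the claimed bound. □

## 7. Reward Misspecification and Bid Prices

**Proof of Theorem 1(iii).** Let $\tilde\varphi$ be the LP value under $\tilde v$, and put $\Gamma=\tilde\varphi(q^1)-\tilde v\cdot y(q^1)\ge0$. By Lemma 1(d), every policy satisfies

$$\big|\text{regret under }\tilde v-\mathbb E[\Gamma]\big|\le L|\tilde v|\cdot(\text{regret under }v).\tag{9}$$

Suppose that $\tilde v\in\mathcal C(U)$. For each dual feasible basis $\mathcal B$ that is not relevant, consider

$$\{\theta:\ \mathcal B^{-1}(b+\theta)\ge0\text{ for some }b\ge0\}.$$

This set is a polyhedron disjoint from the compact set $U$, so it is at a positive distance from $U$. By Azuma's inequality, the average arrival avoids all these polyhedra with probability at least $1-Ce^{-cT}$. On that event, a relevant basis is optimal at $q^1$, and $\Gamma=0$. Because $\Gamma\le CT$ always, $\mathbb E[\Gamma]$ is bounded. Apply (9) and item (i).

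Conversely, suppose that a relevant basis $\mathcal B$, feasible at $b+\theta$, is not dual feasible for $\tilde v$. For each $j$, it contains $y_j$ or $u_j$. We can therefore give its variables positive values with $y_j+u_j=p_j$. Let $q^\circ$ be the resulting right-hand side, and put

$$q^*=(T-\sqrt T)(b+\theta)+\sqrt T\,q^\circ.$$

Every coordinate of $\mathcal B^{-1}q^*$ is at least $c\sqrt T$.

Take $I_i^0=\lfloor Tb_i\rfloor$ for $i\in\mathcal R_+$ and $I_i^0=\lfloor q_i^*\rfloor$ otherwise, and let arrivals have rate $\theta$. Up to rounding, $q^*-\mathbb E[q^1]$ lies in $H$ and has norm $O(\sqrt T)$. By Lemma 5, with probability bounded away from zero, every coordinate of $\mathcal B^{-1}q^1$ is at least a constant times $\sqrt T$.

On this event, a nonbasic variable with positive reduced cost under $\tilde v$ can be increased by $c\sqrt T$. Hence $\mathbb E[\Gamma]\ge c\sqrt T$, and (9) proves the remaining claims. □

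**Proof of Theorem 1(iv).** By Lemma 1(c), $u_j(b+\theta)\le\delta$ if and only if $u_j(b+\theta-\delta f_j)=0$. Every feasible bounded LP has a strictly complementary pair of optimal solutions (Goldman and Tucker [8]). Our primal solution is unique, so $u_j=0$ if and only if some optimal dual solution has a positive multiplier on the demand constraint of $j$. Because $p_j-\delta>0$, this multiplier equals $(v_j-A_j\cdot\lambda)^+$. □

## 8. Concluding Remarks

Constant regret survives arbitrary variation of the rates within $U$ exactly when the decisions forced by $U$ are mutually consistent and can be supplied by restock.

Two questions remain open. First, when $U_{r^*}$ has no regular conflict, our upper and lower bounds near $r^*$ need not match. Second, for a polytope $U$, membership in $\mathcal K^\delta(b)$ can be tested by solving one LP for each dual feasible basis. We do not know whether this test, or admissibility itself, can be decided in polynomial time.

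## Appendix A. An Instance with Regret of Order $T^{1/4}$

Add to Example 1 a third resource and a type 4, which has reward 8 and uses resources 1 and 3. Exchange arguments show that the LP has the unique solution

$$y_4=\min\{D_4,R_1,R_3\},\qquad y_3=\min\{D_3,R_2\},$$

$$y_1=\min\{D_1,R_1-y_4,R_2-y_3\},\qquad y_2=\min\{D_2,R_1-y_4-y_1\}.$$

Let $\mathcal R_+=\{1,3\}$, and define $U$ by

$$\varrho_1=0.4,\quad\varrho_3=0.02,\quad p_1=p_2=0.2,\quad p_4=0.04,\quad p_3\in[0.3,0.32].$$

At $b=(0,0.5,0)$, the value $p_3=0.3$ forces acceptance of type 1, and $p_3=0.32$ forces acceptance of type 2. Because $p_1+p_2=\varrho_1$, the set $U$ is not admissible.

**Proposition A.1.** *For this instance, $\mathfrak R(T,U)\le CT^{1/4}$.*

**Proof.** Put $\delta_0=0.001$. We use three facts.

- (F1) Equation (2) holds with $\delta_0$, because each $y_j(b+\theta)$ varies by at most $0.02$ over $U$ and every $p_j\ge0.04$.
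- (F2) If $4\in\mathcal K^{\delta_0}(b)$, then $b_3\ge0.019$.
- (F3) If $b_1,\delta\le\delta_0$ and $1,2\in\mathcal K^\delta(b)$, then $b_3\le b_1+2\delta$.

To see (F3), note that membership of type 1 gives $b_2\ge0.5-\delta$. Hence $y_1\ge0.18-\delta$ throughout $U$. Membership of type 2 then gives $\min\{0.04,0.02+b_3\}=y_4\le0.02+b_1+2\delta$.

Put $\delta_t=\delta_0t/T$ and $h_t=\min\{\sqrt t,\delta_0\tau_t\}$. Run Algorithm 1 with threshold $\delta_0$, with one exception. When $I_1^{t-1}\le h_t$, *withhold* (reject) any request of type 1 or 2 that lies in $\mathcal K^{\delta_0}(b^t)\setminus\mathcal K^{\delta_t}(b^t)$. By (F1) and Lemma 2, intended actions other than withholdings contribute a bounded amount to the first sum in (1).

*Blocking.* By (F1) and (F2), resources 2 and 3 cause blocking only in a bounded number of final periods. Let $G_t$ be the event that $\min\{t,\tau_t\}$ exceeds a large constant and at least $0.01t$ units of resource 3 arrive before period $t$. Then $\sum_t\mathbb P[G_t^c]\le C$. On $G_t$, fact (F2) gives

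$$I_3^{t-1}\ge\min\{0.01t,\ 0.019\tau_t-1\}>h_t+2\delta_t\tau_t.$$

If also $I_1^{t-1}\le h_t$, then (F3) shows that types 1 and 2 are not both in $\mathcal K^{\delta_t}(b^t)$. The drift of $I_1$ is then at least $0.16$. Lemma 4 bounds the expected number of blocked requests by a constant.

*The number of withholdings.* Let $N_t$ count withholdings up to time $t\le T/2$. Consider the increments

$$\zeta_1^s-A_{1J^s}\mathbf 1\{J^s\in\mathcal K^{\delta_0}(b^s)\}.$$

By (F2) and (F3), their conditional means are nonnegative when $b_1^s\le\delta_0$. Let $M_t^*$ be the largest absolute value, up to time $t$, of the martingale obtained by centering and summing them. The true increment of $I_1$ is at least as large as the one displayed, and is larger by one at each withholding.

Just after the last withholding up to $t$, we have $I_1\le\sqrt t+1$. If $b_1\le\delta_0$ in all earlier periods, it follows that $N_t\le\sqrt t+1+M_t^*$. Otherwise, the last earlier period with $b_1>\delta_0$ ends with $I_1\ge\delta_0t-1$, so

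$$\delta_0N_t\le\delta_0t\le\sqrt t+2+2M_t^*.$$

Doob's inequality now gives $\mathbb E[N_t]\le C\sqrt t$.

*The cost of withholdings.* By Lemma 2, a withholding at time $t$ has conditional expected loss at most $Ce^{-c\delta_t^2\tau_t}$. These bounds have a bounded sum over $t>T/2$. For $t\le T/2$, the bound is at most $Ce^{-ct^2/T}$. Grouping periods into intervals of length $\sqrt T$ bounds the total by

$$C\sum_{l\ge0}\big((l+1)\sqrt T\big)^{1/2}e^{-cl^2}\le CT^{1/4}.\qquad□$$

## Appendix B. Proofs of Lemmas

**Proof of Lemma 1.** (a) The orthant is covered by the finitely many closed cones $\{q:\mathcal B^{-1}q\ge0\}$ of dual feasible bases. On each cone, $x(\cdot)$ is linear. By uniqueness, it is continuous and piecewise linear on a convex set, and hence Lipschitz.

(b) The vector $x(q)-z$ is feasible at $q-\bar Az$. Adding $z$ to a better solution would improve on $x(q)$.

(c) If $u_j(q)>a$, then (b) gives $u_j(q-af_j)>0$. Conversely, if $u_j(q-af_j)>0$, the demand constraint of $j$ is slack. Relaxing it by $a$ leaves $y$ optimal, so $u_j(q)>a$.

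(d) Hoffman's theorem [19] bounds the distance to a nonempty polyhedron by a constant times the constraint violation, with a constant that depends only on the constraint matrix. Apply it to $\{x\ge0:\bar Ax=q,\ v\cdot y\ge\varphi(q)\}=\{x(q)\}$. □

**Proof of Lemma 2.** Let $\bar\theta\in U$ be the average of $\theta^t,\dots,\theta^T$, and put $M=\sum_{s>t}(\xi^s-\theta^s)$. Then $q^t=\tau_t(b^t+\bar\theta)+M+O(1)$, so

$$x_{k_t}(q^t)\ge\eta\tau_t-L|M|-C.$$

If $\eta\tau_t\ge2(C+1)$, apply Azuma's inequality to each coordinate of $M$, conditionally on $\mathcal F_t$. Otherwise, $\eta^2\tau_t$ is bounded, and the claim holds after enlarging the constant. □

**Proof of Lemma 3.** (a) Suppose that $U^{1/l}$ has a conflict for every large $l$. Replacing each $b_i$ by $\min\{b_i,\bar a\}$ changes neither $y$ nor $u$, so we may take $b$ bounded. Along a subsequence, the form of the conflict, the set $\mathcal A$, and the index $i$ are fixed, and all vectors converge. By continuity of $x(\cdot)$, the limit is a conflict in $U$.

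(b) The inclusion $U^\varepsilon\subset\Theta$ gives $p_j\ge\varepsilon/2\ge2\delta$ on $U$.

Suppose that (2) fails. There are then $\theta,\theta'\in U$ with $u_j(b+\theta)\le\delta$ and $a:=y_j(b+\theta')<\delta$. Put $w=a(A_j+f_j)+\delta f_j$. Because $y_j(b+\theta)\ge\delta>a$, Lemma 1(b) and (c) give

$$u_j(b+\theta-w)=0,\qquad y_j(b+\theta'-w)=0.$$

Let $A_j^0$ be the part of $A_j$ on resources outside $\mathcal R_+$. Set

$$\sigma=1-a-\delta,\qquad\hat b=(b-aA_j^0)/\sigma,\qquad\hat\theta=(\theta-w+aA_j^0)/\sigma,$$

and define $\hat\theta'$ from $\theta'$ in the same way. Feasibility of $y(b+\theta')$ gives $\hat b\ge0$. Both $\hat\theta$ and $\hat\theta'$ lie in the affine hull of $\Theta$ and within $C\delta$ of $U$. They therefore belong to $U^\varepsilon$ if $c_0$ is small. By homogeneity, $u_j(\hat b+\hat\theta)=0=y_j(\hat b+\hat\theta')$. This contradicts (S) for $U^\varepsilon$.

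For (3), let $i\in\mathcal R_+$ and $b_i\le\delta$. For each $j\in\mathcal K^\delta(b)$, choose $\vartheta^j\in U$ with $u_j(b+\vartheta^j)\le\delta$. Set

$$\hat b=\frac{b-b_ie_i}{1-\delta},\qquad\hat\vartheta^j=\frac{\vartheta^j+b_ie_i-\delta f_j}{1-\delta}.$$

As before, $\hat\vartheta^j\in U^\varepsilon$. We have $\hat b_i=0$, and Lemma 1(c) gives $u_j(\hat b+\hat\vartheta^j)=0$. Now apply (R) for $U^\varepsilon$ at $\hat b$ and the rate vector $\theta-\delta e_i$. □

**Proof of Lemma 4.** The increments of $I_i$ lie in $[-\bar a,1]$, and $e^z\le1+z+z^2$ for $|z|\le1$. On $G_t\cap\{I_i^{t-1}\le h_t\}$, it follows that

$$\mathbb E[e^{-\gamma I_i^t}\mid\mathcal F_{t-1}]\le(1-\gamma\delta/2)e^{-\gamma I_i^{t-1}}.$$

On $\{I_i^{t-1}>h_t\}$, we have $e^{-\gamma I_i^t}\le2e^{-\gamma h_t}$. Thus $F_t=\mathbb E[e^{-\gamma I_i^t}]$ satisfies

$$F_t\le(1-\gamma\delta/2)F_{t-1}+2e^{-\gamma h_t}+\mathbb P[G_t^c].$$

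Sum over $t$, and use $F_0\le1$ and $\mathbb P[I_i^{t-1}<\bar a]\le2F_{t-1}$. □

**Proof of Lemma 5.** The centered sum divided by $\sqrt N$ converges to a Gaussian vector with full support on $H$. After this scaling, the target is a ball of radius at least $\eta$ whose center has norm at most $2C_0$. Every such ball contains one of a fixed finite family of open balls in $H$. Each member of that family has positive Gaussian measure. □

**Proof of Lemma 6.** Attribute each blocked request to a resource that it lacks. Real minus planned inventory is nondecreasing, and it increases by at least one in coordinate $i$ at each blocking attributed to $i$. At the $l$th such blocking, the planned inventory of $i$ therefore falls to at most $-l$. Hence $l\le h$. □

**Proof of Lemma 7.** Independently in each period, with probability $\eta$, replace the arrival by a fresh draw with mean $\theta^\circ$. The simulated stream has a law in $\mathcal P((1-\eta)U+\eta\theta^\circ)$. Run any policy for that set on the simulated stream. Plan to copy its decisions in unaltered periods and to reject in the others.

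If $N$ periods are altered, planned inventory stays at least $-N$. By Lemma 6, the real reward is at least the simulated reward minus $CN$. The two offline values also differ by at most $CN$. Finally, $\mathbb E[N]\le\eta T$. □
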